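\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Certified Approximation of Distributional HJB Equations\\ at Nearly Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning (RL) describes a policy by the full law of its return.
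In continuous time this law obeys a \emph{distributional Hamilton-Jacobi-Bellman (DHJB)} equation, and it has been proposed to approximate it by minimizing the residual of that equation over finitely many statistics.
Alhosh, Wiltzer and Meger argued that the residual loss vanishes along convergent approximations.
That statement gives no rate, and it does not say whether a small loss implies a small error.
This work settles both points for a loss in which the residual is filtered in the return variable.
For every imputation strategy, we show that the filtered loss bounds the error, and we replace the earlier convergence criterion, which turns out to be insufficient, by a necessary and sufficient one.
When the dynamics and reward have two bounded continuous derivatives, minimizers over $N$ quantiles have $1$-Wasserstein error $O(\sqrt{\log N/N})$, and the loss cannot certify a better exponent.
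Minimizers over $N$ categorical weights have error $O(\sqrt{\log N}/N)$, which is optimal up to the logarithm.
No result requires ellipticity, a return density, or differentiability of the true return distributions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Distributional reinforcement learning (RL) \citep{bdr} estimates the law of the return earned by a policy.
Algorithms store finitely many statistics of this law, most often quantiles \citep{dabney} or categorical weights \citep{c51}.
In discrete time the cost of doing so is well studied.
With $N$ statistics, discount factor $\gamma$, and returns in a fixed interval, the categorical fixed point has squared Cram\'er error $O(1/(N(1-\gamma)))$ \citep{rowland18}, and quantile fixed points have $1$-Wasserstein error of the same order \citep{rowland24}.
Nearly minimax rates for estimating the latter were obtained recently \citep{cheng}.
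With a time step $\tau$, however, $\gamma$ becomes $\gamma^\tau$, and these approximation bounds diverge as $\tau\to0$.

In continuous time, the CDF of the return satisfies a degenerate Kolmogorov equation.
Wiltzer et al.\ \citep{wmb} derived it for RL as the \emph{distributional Hamilton-Jacobi-Bellman (DHJB)} equation, and a related equation for perpetuities appears in \citep{kardaras}.
They also proposed its squared residual, the \emph{statistical HJB (SHJB) loss}, as a training objective.
The work closest to ours is that of Alhosh, Wiltzer and Meger \citep{awm}.
Its main theorem asserts that the SHJB loss tends to zero whenever the approximate CDFs converge at each state, provided that the true return has a density and a twice differentiable CDF.

That theorem leaves three difficulties.
It passes from small error to small loss, while a learner needs the converse.
It gives no rate.
Finally, the loss is the square of a generalized function, which is undefined for atomic representations, and which can fail to converge even for smooth ones (Section~\ref{sec:convergence}).
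We convolve the residual with a Gaussian in the return variable before taking its norm.
Our results are as follows.
\begin{enumerate}
\item For every imputation strategy, the filtered loss bounds the error with explicit constants (Theorem~\ref{thm:error}). We also find exactly when the residual vanishes in the limit (Theorem~\ref{thm:iff}). This corrects the main theorem of \citep{awm}, adds its converse, and removes both of its assumptions on the true return.
\item Minimizers over $N$ quantiles have $1$-Wasserstein error $O(\sqrt{\log N/N})$ (Theorem~\ref{thm:quantile}). The underlying bound on the loss is sharp up to a factor $N^{o(1)}$, already for Brownian motion with a cosine reward (Theorem~\ref{thm:lower}).
\item For $N$ categorical weights the loss is convex, and its minimizers have $1$-Wasserstein error $O(\sqrt{\log N}/N)$, which is optimal up to the logarithm (Theorem~\ref{thm:categorical}).
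\end{enumerate}
We prove corresponding bounds in every $L^p$ distance between CDFs, $1\le p<\infty$, including the Cram\'er distance.

\section{Background}\label{sec:background}
This section fixes the setting, recalls the results of \citep{wmb,awm}, and defines the filtered loss.
Under a fixed policy, the state and the accumulated reward are
\begin{equation}
\mathrm{d}X_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t,\qquad
G_t=\int_0^te^{-\beta u}r(X_u)\dd u,\qquad \beta=-\log\gamma>0.
\end{equation}
We write $\E_x$ for expectation given $X_0=x$.
The \emph{return distribution} $\eta^\pi(x)$ is the law of $G_\infty$ given $X_0=x$, and $F(x,\cdot)$ is its CDF.
The letter $\pi$ refers to the policy only in this superscript.
The state space $\X\subseteq\R^d$ is a closed set that the process does not leave, possibly $\R^d$ itself.
The reward is bounded, and we rescale it so that $|r|\le\beta$.
Then $|G_t|\le1$, and we place our approximations on $\Ret=[-2,2]$.

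\begin{assumption}\label{as:basic}
The coefficients $\mu,\sigma$ are Lipschitz on $\R^d$, and $r$ is continuous.
\end{assumption}

\begin{assumption}\label{as:smooth}
The functions $\mu,\sigma,r$ and their first and second derivatives are bounded and continuous on $\R^d$.
\end{assumption}

Assumption~\ref{as:basic} is in force throughout, and Assumption~\ref{as:smooth} is used only for rates.
Both allow $\sigma$ to vanish and $\eta^\pi(x)$ to have atoms.

For a map $\nu$ from states to $\mathscr{P}(\Ret)$, let $F_\nu(x,\cdot)$ be the CDF of $\nu(x)$ and let $\nu[\varphi](x)=\int\varphi\dd\nu(x)$.
Fix $p\in[1,\infty)$, with conjugate exponent $q$.
Errors are measured by
\begin{equation}
\bar\ell_p(\nu,\eta^\pi)=\sup_{x\in\X}\|F_\nu(x,\cdot)-F(x,\cdot)\|_p .
\end{equation}
This is the supremum $1$-Wasserstein distance for $p=1$ and the supremum Cram\'er distance for $p=2$.
Unless stated otherwise, constants $C,c>0$ depend only on $p$, $\beta$, the dimensions, and the bounds in Assumption~\ref{as:smooth}.

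\begin{definition}[Admissible Approximation]
An \emph{imputation strategy} is a map $\Phi_N$ from a subset of $\R^N$ to $\mathscr{P}(\Ret)$.
Together with a \emph{statistics function} $\vec s$, it yields the approximation $\nu=\Phi_N\circ\vec s$.
A $\mathscr{P}(\Ret)$-valued map $\nu$ on an open neighborhood of $\X$ is \emph{admissible} if $(x,a,b)\mapsto\nu[\varphi(a+b\,\cdot)](x)$ is $C^2$ for every $\varphi\in C^\infty(\R)$.
\end{definition}

The two standard examples are the quantile and categorical strategies,
\begin{equation}
\Phi_N^{\mathsf{q}}(s)=\frac1N\sum_{i=1}^N\delta_{s_i}\quad(s\in\Ret^N),\qquad
\Phi_N^{\mathsf{c}}(s)=\sum_{i=1}^Ns_i\delta_{\xi_i}\quad(s\in\Delta_N),
\end{equation}
where $\Delta_N$ is the simplex and $\xi_i=-2+(4i-2)/N$.
Both are admissible whenever $\vec s$ is $C^2$.
We denote the resulting classes of approximations by $\mathcal{Q}_N$ and $\mathcal{C}_N$.

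Let $\A f=\langle\mu,\nabla_xf\rangle+\frac12\mathrm{Tr}(\sigma^\top\nabla_x^2f\,\sigma)$.
The DHJB equation of \citep{wmb} is $\Lop F=0$, where
\begin{equation}
(\Lop f)(x,z)=\A f(x,z)-(r(x)-\beta z)\,\partial_zf(x,z).
\end{equation}
For admissible $\nu$, the \emph{residual} $\varrho_\nu(x)=(\Lop F_\nu)(x,\cdot)$ is defined through integration by parts in $z$:
\begin{equation}\label{eq:residual}
\langle\varrho_\nu(x),\varphi'\rangle
=-\A\,\nu[\varphi](x)-r(x)\,\nu[\varphi'](x)+\beta\,\nu[z\varphi'](x),\qquad\varphi\in C^\infty(\R).
\end{equation}
The right side vanishes for constant $\varphi$, and its $x$-derivatives are limits of difference quotients.
By the Banach--Steinhaus theorem, $\varrho_\nu(x)$ is therefore a generalized function supported in $\Ret$.
In particular, it lies in the dual $\mathcal{S}'$ of the Schwartz class $\mathcal{S}$.

The SHJB loss of \citep{wmb} is the formal square $\varrho_\nu^2$, with the derivatives of $\Phi_N\circ\vec s$ expanded by the chain rule.
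Theorem~3.1 of \citep{awm} asserts that $\varrho_{\nu_N}^2\to0$ in the distributional sense if
\begin{equation}\label{eq:awm}
F_{\nu_N}(x,\cdot)\to F(x,\cdot)\ \text{ in }\mathcal{S}'\text{ for each }x\in\X.
\end{equation}
For $\nu\in\mathcal{Q}_N$, however,
\begin{equation}\label{eq:quantres}
\varrho_\nu=\frac1N\sum_{i=1}^N\big(a_i\,\delta'_{s_i}-b_i\,\delta_{s_i}\big),\qquad
a_i=\tfrac12|\sigma^\top\nabla s_i|^2,\quad b_i=\A s_i+r-\beta s_i,
\end{equation}
and a nonzero expression of this form has no square.
This leads to the following objective.

\begin{definition}[Filtered SHJB Loss]
Let $k_h$ be the density of $\mathcal{N}(0,h^2)$.
For admissible $\nu$ and $h>0$, set
\begin{equation}
\varrho_{\nu,h}(x,\cdot)=k_h*\varrho_\nu(x),\qquad
\Loss_h(\nu)=\sup_{x\in\X}\|\varrho_{\nu,h}(x,\cdot)\|_p .
\end{equation}
\end{definition}

The filtered loss uses the same local information as the original one.
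For instance, if $p=2$, $\nu\in\mathcal{Q}_N$ and $K=k_{\sqrt2h}$, then \eqref{eq:quantres} gives the closed form
\[
\|\varrho_{\nu,h}(x,\cdot)\|_2^2=\frac1{N^2}\sum_{i,j}\big(b_ib_jK+2a_ib_jK'-a_ia_jK''\big)(s_i-s_j).
\]

We record some elementary properties of the filter.
By the Gaussian semigroup property and Young's inequality, $\|\varrho_{\nu,h}(x,\cdot)\|_p$ is nonincreasing in $h$.
By duality,
\begin{equation}\label{eq:dual}
\|\varrho_{\nu,h}(x,\cdot)\|_p=\sup_{g\in\mathcal{G}_h}\langle\varrho_\nu(x),g\rangle,\qquad
\mathcal{G}_h=\{k_h*\psi:\psi\in C_c^\infty(\R;\R),\ \|\psi\|_q\le1\}.
\end{equation}
Every $g\in\mathcal{G}_h$ extends to an entire function, and the inequalities of Young and H\"older give
\begin{equation}\label{eq:test}
\|g\|_q\le1,\qquad\|g'\|_q\le1/h,\qquad|g(z)|\le h^{-1/q}e^{(\im z)^2/(2h^2)}.
\end{equation}
Lastly, if $f$ is a CDF, then $|f-f(\cdot-u)|$ is at most $1$ and has integral $|u|$.
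Hence, for every $p\geq1$,
\begin{equation}\label{eq:blur}
\|f-k_h*f\|_p\le\int k_h(u)|u|^{1/p}\dd u\le h^{1/p}.
\end{equation}

\section{Convergence of the Filtered SHJB Loss}\label{sec:convergence}
The results of this section hold for arbitrary imputation strategies.
Theorem~\ref{thm:error} shows that a small loss forces a small error, and Theorem~\ref{thm:iff} identifies what must be added to \eqref{eq:awm} for the residual to vanish.

The first proof is a verification argument \citep{fleming}.
It uses the scaling behind the $\gamma^{1/p}$-contractivity of the distributional Bellman operator \citep{bdr}, together with the fact that discounting only widens a Gaussian filter.

\begin{theorem}[Error Bound from the Filtered Loss]\label{thm:error}
For every admissible $\nu$, $h>0$ and $x\in\X$,
\begin{equation}\label{eq:local}
\|k_h*(F_\nu-F)(x,\cdot)\|_p\le\E_x\int_0^\infty e^{-\beta t/p}\|\varrho_{\nu,h}(X_t,\cdot)\|_p\dd t .
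\end{equation}
Consequently,
\begin{equation}\label{eq:certificate}
\bar\ell_p(\nu,\eta^\pi)\le\frac p\beta\,\Loss_h(\nu)+2h^{1/p}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\psi$ as in \eqref{eq:dual}, and let $\varphi$ be an antiderivative of $k_h*\psi$.
Put
\[
\varphi_t(z)=\varphi(G_t+e^{-\beta t}z),\qquad M_t=\nu[\varphi_t](X_t).
\]
The process $M$ is bounded, starts at $\nu[\varphi](x)$, and converges to $\varphi(G_\infty)$.
Moreover, $\partial_t\varphi_t(z)=(r(X_t)-\beta z)\varphi_t'(z)$.
By admissibility, It\^o's formula applies to $M$ as a function of $(X_t,G_t,e^{-\beta t})$.
With \eqref{eq:residual}, it shows that
\[
M_t+\int_0^t\langle\varrho_\nu(X_u),\varphi_u'\rangle\dd u
\]
is a local martingale.
A change of variables gives
\[
\varphi_t'=k_{he^{\beta t}}*\psi_t,\qquad
\psi_t(z)=e^{-\beta t}\psi(G_t+e^{-\beta t}z),\qquad
\|\psi_t\|_q\le e^{-\beta t/p}.
\]
By \eqref{eq:dual} and monotonicity in the bandwidth,
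$|\langle\varrho_\nu(X_t),\varphi_t'\rangle|\le e^{-\beta t/p}\|\varrho_{\nu,h}(X_t,\cdot)\|_p$.
We localize, take expectations, and use bounded convergence for $M$.
This bounds $|\eta^\pi[\varphi](x)-\nu[\varphi](x)|$ by the right side of \eqref{eq:local}.
Since
\[
\eta^\pi[\varphi](x)-\nu[\varphi](x)=\int(F_\nu-F)\varphi'\dd z=\int\big(k_h*(F_\nu-F)\big)\psi\dd z,
\]
taking the supremum over $\psi$ proves \eqref{eq:local}.
Applying \eqref{eq:blur} to both CDFs gives \eqref{eq:certificate}.
\end{proof}

We call the right side of \eqref{eq:certificate} the \emph{certified error}, as it does not involve the unknown $\eta^\pi$.
By \eqref{eq:local}, the error at a given initial state is also controlled by an average of the residual along trajectories.

We next return to the unfiltered residual.
Its square is always meaningful if it is taken after pairing with a test function.

\begin{theorem}[Characterization of Vanishing Loss]\label{thm:iff}
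Let $\X$ be compact and let $(\nu_N)$ be admissible.
The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\phi\in\mathcal{S}$, $\ \sup_{x\in\X}\langle\varrho_{\nu_N}(x),\phi\rangle^2\to0$.
\item[(b)] Condition \eqref{eq:awm} holds and, for every $\varphi\in C^\infty(\R)$, the sequences $\nu_N[\varphi]$ and $\A\,\nu_N[\varphi]$ are uniformly bounded and equicontinuous on $\X$.
\end{enumerate}
When they hold, $\Loss_h(\nu_N)\to0$ for every $h>0$, and $\bar\ell_p(\nu_N,\eta^\pi)\to0$.
\end{theorem}

\begin{proof}
All measures and residuals are supported in $\Ret$.
Thus (a) extends to all smooth $\phi$, and \eqref{eq:awm} says that $\nu_N[\varphi]\to\eta^\pi[\varphi]$ pointwise for all smooth $\varphi$.

Suppose (a) holds.
Each function $x\mapsto\langle\varrho_{\nu_N}(x),\phi\rangle$ is continuous on $\X$, so the family $\{\varrho_{\nu_N}(x)\}_{N,x}$ is pointwise bounded on the Fr\'echet space $C^\infty(\R)$.
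By Banach--Steinhaus there are $n$ and $L$ such that, for all $N$,
\[
\sup_{x\in\X}|\varrho_{\nu_N,h}(x,z)|\le L\,\|k_h(z-\cdot)\|_{C^n[-n,n]}.
\]
The right side is in $L^p$ as a function of $z$, and the left side tends to zero for each $z$.
Dominated convergence gives $\Loss_h(\nu_N)\to0$.
Letting $N\to\infty$ and then $h\to0$ in \eqref{eq:certificate} gives $\bar\ell_p(\nu_N,\eta^\pi)\to0$.
Hence $\nu_N[\varphi]\to\eta^\pi[\varphi]$ uniformly for all smooth $\varphi$.
By (a) and \eqref{eq:residual}, $\A\,\nu_N[\varphi]$ converges uniformly too.
Uniformly convergent sequences in $C(\X)$ are bounded and equicontinuous, so (b) holds.

Suppose (b) holds.
Equicontinuity makes the convergence $\nu_N[\varphi]\to\eta^\pi[\varphi]$ uniform for every smooth $\varphi$.
Fix $\varphi$ and set $u=\eta^\pi[\varphi]$.
By Arzel\`a--Ascoli, every subsequence of $\A\,\nu_N[\varphi]$ has a further subsequence with a uniform limit $v\in C(\X)$.
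Passing to the limit in Dynkin's formula gives
\[
\E_xu(X_t)-u(x)=\E_x\int_0^tv(X_{t'})\dd t'.
\]
By the Markov property, $\E_xu(X_t)=\E_x\varphi(e^{\beta t}(G_\infty-G_t))$.
Differentiating at $t=0$, we obtain
\[
v(x)=\E_x[(\beta G_\infty-r(x))\varphi'(G_\infty)]=\beta\,\eta^\pi[z\varphi'](x)-r(x)\,\eta^\pi[\varphi'](x).
\]
So the whole sequence $\A\,\nu_N[\varphi]$ converges uniformly to this function, and (a) follows from \eqref{eq:residual}.
\end{proof}

To see that \eqref{eq:awm} alone is insufficient, consider the \emph{cosine model}
\begin{equation}\label{eq:cosine}
\X=\R,\qquad X_t=x+B_t,\qquad r(x)=\cos x,\qquad\beta=1 .
\end{equation}
The model is periodic, so it can also be placed on a compact state space: let $x$ be the angle on an annulus, with the radius held constant.
Its properties below will be used again in Section~\ref{sec:quantile}.

\begin{lemma}[Returns in the Cosine Model]\label{lem:cosine}
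In the model \eqref{eq:cosine}, $F\in C^\infty(\R^2)$ and $\Lop F=0$.
The function $\Theta=F(\pi/2,\cdot)$ satisfies $\Theta(-1/2)>0$, and $\Theta^{1/n}$ is Lipschitz for every integer $n\ge2$.
There is $\kappa<1$ such that $F(0,z)\le\kappa\,\Theta(z)$ for all $z\le-1/2$.
\end{lemma}

\begin{proof}
For smooth $\varphi$, the function $u=\eta^\pi[\varphi]$ is continuous.
As in the preceding proof, $(\E_xu(X_t)-u(x))/t$ converges boundedly to $\E_x[(G_\infty-\cos x)\varphi'(G_\infty)]$ as $t\downarrow0$.
As a generalized function of $x$, it converges to $\frac12u''$.
Since products of test functions span a dense subspace, $\Lop F=0$ as a generalized function on $\R^2$.

H\"ormander's theorem \citep{hormander} states that $Y_1^2+Y_0$ is hypoelliptic if the smooth vector fields $Y_0,Y_1$ and their iterated brackets span at every point.
Here $Y_1=\partial_x/\sqrt2$ and $Y_0=(z-\cos x)\partial_z$, and the brackets include nonzero multiples of $\sin x\,\partial_z$ and $\cos x\,\partial_z$.
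So $F$ agrees almost everywhere with a smooth function.
The two agree everywhere, because $\eta^\pi$ is weakly continuous in $x$ and $F$ is right-continuous in $z$.

With positive probability, $X$ stays close on $[0,10]$ to a path that moves quickly from $\pi/2$ to $\pi$ and remains there.
This gives $\Theta(-1/2)>0$.
The Landau--Kolmogorov inequality on a half-line is $\|f'\|_\infty\le C_n\|f\|_\infty^{1-1/n}\|f^{(n)}\|_\infty^{1/n}$.
We apply it on $(-\infty,z]$ to the nondecreasing function $\Theta$, whose derivatives have compact support.
It gives $\Theta'\le C_n'\Theta^{1-1/n}$, so $\Theta^{1/n}$ is Lipschitz.

Finally, start from $0$ and let $\tau$ be the exit time from $(-\pi/2,\pi/2)$.
Rewards before $\tau$ are nonnegative.
By the strong Markov property and symmetry, $G_\infty\ge e^{-\tau}G'$, where $G'\sim\eta^\pi(\pi/2)$ is independent of $\tau$.
If $G_\infty\le z\le-1/2$, then $G'\le z$ and, since $G'\ge-1$, also $e^{-\tau}\ge1/2$.
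We may thus take $\kappa=\Prob(\tau\le\log2)$.
\end{proof}

In the cosine model, $\eta^\pi(x)$ is determined by its mean $V(x)=\frac23\cos x$.
Consider the imputation strategy that sends this mean to the corresponding law, together with the statistics $V(x+N^{-2}\sin Nx)$.
The approximate CDFs $F(x+N^{-2}\sin Nx,z)$ are smooth and converge uniformly to $F$, yet the chain rule gives
\[
\varrho_{\nu_N}=-\tfrac12\sin(Nx)\,\partial_xF+O(1/N).
\]
The SHJB loss $\varrho_{\nu_N}^2$ is here an ordinary function, and its distributional limit is $\frac18(\partial_xF)^2\not\equiv0$.
Condition (a) fails as well.
Thus Theorem~3.1 of \citep{awm} needs a further hypothesis, even when $F$ is smooth.

\section{Quantile Approximation at a Nearly Sharp Rate}\label{sec:quantile}
By Theorem~\ref{thm:error}, a rate for minimizers follows once we exhibit one approximation with small loss.
Theorem~\ref{thm:quantile} does this for quantiles, and Theorem~\ref{thm:lower} gives a matching lower bound.
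The true quantiles need not be differentiable in the state, so we start from the return over a finite horizon.

\begin{lemma}[Truncated Returns]\label{lem:trunc}
Let Assumption~\ref{as:smooth} hold and let $T>0$.
The map sending $x$ to the law of $G_T$ is admissible.
For smooth $f:\R\to\mathbf{C}$, the function $u(x)=\E_xf(G_T)$ satisfies
\begin{gather}
|\nabla u|+|\nabla^2u|\le Ce^{cT}\sup_{[-1,1]}(|f'|+|f''|),\label{eq:flow}\\
\A u(x)=\E_x\big[(\beta G_T-r(x)+e^{-\beta T}r(X_T))f'(G_T)\big].\label{eq:trunc}
\end{gather}
\end{lemma}

\begin{proof}
We use the standard theorem on dependence on initial data \citep[Sections~2.7--2.8]{krylov}.
Under Assumption~\ref{as:smooth}, $x\mapsto X_t$ is twice continuously differentiable in every $L^m(\Prob)$, $m<\infty$, locally uniformly in $t$, and its derivatives solve the formally differentiated equations.
Gr\"onwall's inequality gives $\E|\nabla_xX_t|^4+\E|\nabla_x^2X_t|^2\le Ce^{ct}$.
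Hence $G_T$ has the same differentiability, with $\E|\nabla_xG_T|^2+\E|\nabla_x^2G_T|\le Ce^{cT}$.
The chain rule yields admissibility and \eqref{eq:flow}.

By the Markov property,
$\E_xu(X_t)=\E_xf\big(\int_t^{t+T}e^{-\beta(t'-t)}r(X_{t'})\dd t'\big)$.
Differentiating at $t=0$ gives \eqref{eq:trunc}.
\end{proof}

\begin{theorem}[Convergence Rate in the Quantile Case]\label{thm:quantile}
Under Assumption~\ref{as:smooth}, for all $N\ge3$ and $h\in[1/N,1]$,
\begin{equation}\label{eq:upper}
\inf_{\nu\in\mathcal{Q}_N}\Loss_h(\nu)\le C\Big(h^{1/p}+\frac{\log N}{Nh}\Big).
\end{equation}
In particular, let $h=(\log N/N)^{p/(p+1)}$.
If the loss of $\hat\nu\in\mathcal{Q}_N$ is within $\alpha$ of the infimum, then
\begin{equation}
\bar\ell_p(\hat\nu,\eta^\pi)\le C\Big(\frac{\log N}N\Big)^{1/(p+1)}+\frac{p\alpha}\beta .
\end{equation}
\end{theorem}

The proof takes quantiles of an analytic approximate CDF whose density is bounded below.
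The derivative bounds \eqref{eq:flow} are large powers of $N$, but the rounding error oscillates fast enough to cancel them.
We capture this cancellation by a contour shift, as in the classical analysis of the trapezoidal rule \citep{trefethen}.

\begin{proof}
The second claim follows from the first and \eqref{eq:certificate}.
For the first, bounded $N$ is handled by constant statistics and \eqref{eq:quantres}, so let $N$ be large.
By monotonicity in $h$, we may assume $h\le\sqrt{\log N/N}$.
Then $e^{-1/h}$ decays faster than every power of $N$.

\emph{Step 1: the statistics.}
Let $S(u)=1/(1+e^{-u})$, and choose $T$ with $e^{-\beta T}=h$.
With $c$ from \eqref{eq:flow}, put $a=2+c/\beta$ and define
\[
\epsilon=\min\Big\{1,\frac{(2a+3)\log N}{Nh}\Big\},\qquad
H(x,z)=(1-\epsilon)\,\E_xS\Big(\frac{z-G_T}h\Big)+\epsilon\,\frac{z+2}4 .
\]
The function $H$ is $C^2$, and it satisfies $\partial_zH\ge\epsilon/4$, $0\le H(x,-2)\le e^{-1/h}$ and $0\le1-H(x,2)\le e^{-1/h}$.
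By the implicit function theorem, the equations $H(x,s_i(x))=(2i-1)/(2N)$ define $C^2$ functions $-2<s_1<\dots<s_N<2$.
Let $\nu=\Phi_N^{\mathsf{q}}\circ\vec s$.
Counting atoms gives
\begin{equation}\label{eq:saw}
F_\nu=H+\frac1Nw(NH)\quad\text{for }z\in\Ret,\qquad w(u)=\lfloor u+\tfrac12\rfloor-u .
\end{equation}

\emph{Step 2: splitting the residual.}
Fix $x$ and $g\in\mathcal{G}_h$, and let $\chi(z)=(r(x)-\beta z)g(z)$.
By \eqref{eq:residual},
\[
\langle\varrho_\nu(x),g\rangle=\A\int_\Ret F_\nu\,g\dd z-\chi(2)+\int_\Ret F_\nu\,\chi'\dd z.
\]
Let $I(x)=\frac1N\int_\Ret w(NH(x,z))g(z)\dd z$.
Inserting \eqref{eq:saw} and integrating by parts, we find
\begin{equation}\label{eq:split}
\begin{split}
\langle\varrho_\nu(x),g\rangle={}&\int_\Ret(\Lop H)g\dd z+\big[(H(x,2)-1)\chi(2)-H(x,-2)\chi(-2)\big]\\
&+\frac1N\int_\Ret w(NH)\chi'\dd z+\A I(x).
\end{split}
\end{equation}
With $U=(z-G_T)/h$, identity \eqref{eq:trunc} gives
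\[
\Lop H=(1-\epsilon)\,\E_x\big[(\beta U-r(X_T))S'(U)\big]-\frac\epsilon4(r(x)-\beta z).
\]
Since $(1+|u|)S'(u)$ is in $L^p$, Minkowski's inequality bounds the first term of \eqref{eq:split} by $C(h^{1/p}+\epsilon)$.
By \eqref{eq:test} and $|w|\le1/2$, the second term is at most $CNe^{-1/h}$ and the third is at most $C/(Nh)$.
It remains to show that $|\A I|\le C/N$.
If $\epsilon=1$, then $I$ is constant, so suppose $\epsilon<1$.

\emph{Step 3: the oscillatory term.}
If $0\le\im u\le1$, then $e^{u}$ and $e^{-u}$ have positive real part.
It follows that
\[
\im S(u)\ge0,\qquad|S(u)|\le\min\{1,e^{\re u}\},\qquad|1-S(u)|\le\min\{1,e^{-\re u}\}.
\]
As $S'=S(1-S)$, we also have $|S'(u)|+|S''(u)|\le3e^{-|\re u|}$.
The function $H(x,\cdot)$ is holomorphic near the rectangle $\{|\re z|\le2,\ 0\le\im z\le h\}$.
Write $D=|\nabla_xH|+|\nabla_x^2H|$ and $\zeta=e^{2\pi\ii NH}$.
These bounds and \eqref{eq:flow} give the following estimates.
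\begin{itemize}
\item On the whole rectangle, $D\le CN^a$ and $\im H\ge\epsilon\im z/4$, so $|\zeta|\le1$.
\item On the top side, $|\zeta|\le e^{-\pi N\epsilon h/2}\le N^{-2a-3}$.
\item On the vertical sides, $D\le CN^ae^{-1/h}$, and $\re H$ is within $e^{-1/h}$ of $0$ or $1$, so $\re\zeta\ge0$.
\end{itemize}
In particular, $|1+\zeta|\ge1/2$ on the path $\Gamma$ that runs from $-2$ to $2$ along these three sides.

For real $u\notin\frac12+\mathbf{Z}$, we have $\im\log(1+e^{2\pi\ii u})=-\pi w(u)$.
Apply Cauchy's theorem on the rectangle to $g\log(1+t\zeta)$ for $0<t<1$, take imaginary parts, and let $t\uparrow1$.
The convergence is bounded almost everywhere on the bottom side and uniform on $\Gamma$.
Therefore
\[
I(x)=-\frac1{\pi N}\im\int_\Gamma\log(1+\zeta(x,z))\,g(z)\dd z .
\]
On $\Gamma$, the first two $x$-derivatives of $\log(1+\zeta)$ are bounded by $CN^2|\zeta|(D+D^2)$, and $|g|\le2N$ by \eqref{eq:test}.
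Differentiating under the integral gives
\[
|\A I(x)|\le CN^{2+2a}\big(N^{-2a-3}+e^{-1/h}\big)\le C/N .
\]
Taking the supremum over $g$ and $x$ in \eqref{eq:split} proves \eqref{eq:upper}.
\end{proof}

The exact quantiles of $\eta^\pi(x)$ approximate its CDF to within $1/(2N)$ \citep{awm}, so one might expect a better certified error.
The next theorem rules this out.
In the tail of the return distribution, the atoms are far apart compared with $h$.
Between them the approximate CDF barely responds to a change of state, while the true CDF does.

\begin{theorem}[Lower Bound in the Quantile Case]\label{thm:lower}
Consider the cosine model and fix $\theta\in(0,1)$.
There is $c_\theta>0$ such that, for all $N\ge3$, $h\in[1/N,1]$ and $\nu\in\mathcal{Q}_N$,
\begin{equation}\label{eq:lower}
\Loss_h(\nu)+h\ge\frac{c_\theta N^{-\theta}}{Nh}.
\end{equation}
For large $N$, the certified error is at least $c_\theta N^{-1/(p+1)-\theta}$ for every $\nu\in\mathcal{Q}_N$ and every $h>0$.
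\end{theorem}

\begin{proof}
Write $\mathcal{E}=\Loss_h(\nu)+h$, so that $\mathcal{E}\ge1/N$.
We may assume that $N$ is large, $h\le N^{-1/2}$ and $\mathcal{E}\le1$, since \eqref{eq:lower} is otherwise immediate.
Let $\lambda=2h$ and $f(x,\cdot)=k_\lambda*F_\nu(x,\cdot)$.
Then
\begin{equation}\label{eq:fxx}
\tfrac12\partial_x^2f(x,z)=\varrho_{\nu,\lambda}(x,z)+\frac1N\sum_{i=1}^N(\cos x-s_i(x))\,k_\lambda(z-s_i(x)).
\end{equation}
Since $\varrho_{\nu,\lambda}=k_{\sqrt3h}*\varrho_{\nu,h}$, H\"older's inequality gives $|\varrho_{\nu,\lambda}|\le CN$.
Hence $|\partial_x^2f|\le CN$ on $\R^2$.
As $0\le f\le1$, also $|\partial_xf|\le CN$.
Moreover, \eqref{eq:local}, H\"older's inequality on $\Ret$, and \eqref{eq:blur} with exponent $1$ provide a constant $C_0$ such that, at every $x$,
\begin{equation}\label{eq:L1}
\|\varrho_{\nu,\lambda}\|_{L^1(\Ret)}+\|F_\nu-F\|_{L^1(\Ret)}+\|f-F\|_{L^1(\Ret)}\le C_0\mathcal{E}.
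\end{equation}
Set $x_0=\pi/2$ and $\omega=\lambda(1+4\sqrt{\log N})$.
Call $z$ a \emph{gap point} if $|z-s_i(x_0)|\ge\omega$ for all $i$.

\emph{Step 1: $|\partial_xf(x_0,z)|\le CN^{-3}$ at gap points.}
We have no bound on the derivatives of the $s_i$, so we use positivity, as in Glaeser's inequality \citep{glaeser}.
Let $Z$ be standard normal, $y_i(x)=|z-s_i(x)|/\lambda$, and
\[
u(x)=f(x,z+\lambda)-f(x,z-\lambda)=\frac1N\sum_i\Prob(|Z-y_i(x)|\le1)\ge0 .
\]
For $y\ge0$ we have $\Prob(Z>y+1)\le e^{-1/2}\Prob(Z>y)$, and hence $\Prob(Z>y)\le3\Prob(|Z-y|\le1)$.
Therefore
\[
|f(x,z)-F_\nu(x,z)|\le\frac1N\sum_i\Prob(Z>y_i(x))\le3u(x).
\]
Let $t=N^{-4}$.
At a gap point, $u(x_0)\le\Prob(Z\ge4\sqrt{\log N})\le t^2$.
Since $u\ge0$ and $|u''|\le CN$,
\[
u(x_0+t)\le u(x_0+t)+u(x_0-t)\le2u(x_0)+CNt^2\le CNt^2 .
\]
Thus $f(x_0,z)$ and $f(x_0+t,z)$ both lie within $CNt^2$ of the lattice $N^{-1}\mathbf{Z}$.
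They differ by at most $CNt=o(1/N)$, so they are close to the same lattice point and differ by at most $CNt^2$.
Taylor's formula now gives $|\partial_xf(x_0,z)|\le CNt$.

\emph{Step 2: gap points in the tail force a large loss.}
Let $z\le-1/2$ and $x\in[0,x_0]$.
A summand in \eqref{eq:fxx} is negative only if $s_i(x)>0$, and it is then at least $-2k_\lambda(1/2)\ge-1/N$.
So $\partial_x^2f\ge-2|\varrho_{\nu,\lambda}|-2/N$.
If $z$ is also a gap point, then
\[
f(x_0,z)-f(0,z)=x_0\,\partial_xf(x_0,z)-\int_0^{x_0}x\,\partial_x^2f\dd x\le\frac CN+\pi\int_0^{x_0}|\varrho_{\nu,\lambda}(x,z)|\dd x .
\]
Integrate this over the set $J$ of gap points in $[-1,-1/2]$.
By \eqref{eq:L1} and Lemma~\ref{lem:cosine},
\begin{equation}\label{eq:gaps}
(1-\kappa)\int_J\Theta\dd z\le\int_J\big(F(x_0,z)-F(0,z)\big)\dd z\le C\mathcal{E}.
\end{equation}

\emph{Step 3: there are many gap points.}
Set $m=N^{-\theta/2}/(Nh)$ and $\delta=N^{-\theta/4}$, so that $1/N\le m\le N^{-\theta/2}$.
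Choose $z_*>-1$ with $\Theta(z_*)=m$.
Fix an integer $n>4/\theta$.
Then $\delta=o(m^{1/n})$, and the Lipschitz continuity of $\Theta^{1/n}$ gives
\[
\Theta(z_*+2\delta)\le2m<\Theta(-1/2).
\]
In particular, $[z_*,z_*+2\delta]\subset[-1,-1/2]$.

If $C_0\mathcal{E}\ge m\delta$, then \eqref{eq:lower} holds.
Otherwise \eqref{eq:L1} gives
\[
F_\nu(x_0,z_*+\delta)\le\frac1\delta\int_{z_*+\delta}^{z_*+2\delta}F_\nu(x_0,z)\dd z\le3m,
\]
so at most $3Nm$ of the points $s_i(x_0)$ lie in $(-\infty,z_*+\delta]$.
The points of $[z_*,z_*+\delta]$ that are not gap points therefore have measure at most
\[
6Nm\omega+\omega=O(N^{-\theta/2}\sqrt{\log N})\le\delta/2 .
\]
Since $\Theta\ge m$ on this interval, \eqref{eq:gaps} gives $\mathcal{E}\ge cm\delta$.
This proves \eqref{eq:lower}.

For the last claim, take $c_\theta\le1$.
If $h\in[1/N,1]$, the certified error is at least
\[
\mathcal{E}+h^{1/p}\ge c_\theta N^{-\theta}\max\{(Nh)^{-1},h^{1/p}\}\ge c_\theta N^{-1/(p+1)-\theta}.
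\]
If $h>1$, it exceeds $2$.
If $h<1/N$, it is at least $\Loss_{1/N}(\nu)\ge c_\theta N^{-\theta}-1/N$, which suffices for large $N$.
\end{proof}

In the cosine model, Theorems~\ref{thm:quantile} and~\ref{thm:lower} determine the best certified error at every bandwidth $h\in[1/N,1]$.
It equals $h^{1/p}+(Nh)^{-1}$ up to a factor $N^{o(1)}$.

\section{Categorical Approximation at a Nearly Optimal Rate}\label{sec:categorical}
Categorical atoms remain evenly spaced in the tails, so the preceding obstruction does not arise.
The residual is also linear in the weights, which makes $\Loss_h$ a convex function of $\vec s$.
Theorem~\ref{thm:categorical} shows that minimizing it attains the best worst-case rate up to a logarithm.
The proof spreads the return over the grid with a Gaussian kernel, a device familiar from quasi-interpolation \citep{mazya} and from histogram losses \citep{imani}.

\begin{theorem}[Convergence Rate in the Categorical Case]\label{thm:categorical}
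Let Assumption~\ref{as:smooth} hold, let $N\ge3$, and set $h=3\sqrt{\log N}/N$.
Then $\inf_{\nu\in\mathcal{C}_N}\Loss_h(\nu)\le Ch^{1/p}$.
If the loss of $\hat\nu\in\mathcal{C}_N$ is within $\alpha$ of the infimum, then
\begin{equation}\label{eq:catrate}
\bar\ell_p(\hat\nu,\eta^\pi)\le C\Big(\frac{\sqrt{\log N}}N\Big)^{1/p}+\frac{p\alpha}\beta .
\end{equation}
Conversely, there is a model satisfying Assumption~\ref{as:smooth} in which $\bar\ell_p(\nu,\eta^\pi)\ge\frac12(4/N)^{1/p}$ for all $N\geq3$ and $\nu\in\mathcal{C}_N$.
\end{theorem}

\begin{proof}
Constant weights handle bounded $N$, so let $N$ be large.
Write $\delta=4/N$ for the grid spacing, and define
\[
\Sigma f(y)=\delta\sum_{i=1}^Nk_h(\xi_i-y)f(\xi_i),\qquad
Pf=\frac{\Sigma f}{\Sigma1},\qquad
s_i(x)=\E_x\frac{\delta\,k_h(\xi_i-G_T)}{\Sigma1(G_T)},
\]
where $e^{-\beta T}=h$.
By Lemma~\ref{lem:trunc}, $\nu=\Phi_N^{\mathsf{c}}\circ\vec s$ belongs to $\mathcal{C}_N$, and $\nu[f](x)=\E_xPf(G_T)$.

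We use the following error bound for the trapezoidal rule \citep[Theorem~5.1]{trefethen}.
Suppose that $W$ is holomorphic on $|\im z|<v$, tends to zero uniformly there as $|z|\to\infty$, and has $L^1$ norm at most $M$ on each horizontal line.
Then the infinite trapezoidal sum with spacing $\delta$ differs from $\int_\R W$ by at most $2M/(e^{2\pi v/\delta}-1)$.

Let $f$ be entire, with $|f(z)|\le L(1+|z|)e^{(\im z)^2/(2h^2)}$, and let $|y|\le1$.
We apply the bound to $k_h(\cdot-y)f$ and $k_h'(\cdot-y)f$, with $v=\pi h^2/\delta\le1$ and $M=CLh^{-2}e^{v^2/h^2}$.
Note that
\[
e^{v^2/h^2-2\pi v/\delta}=e^{-\pi^2h^2/\delta^2}=N^{-9\pi^2/16}\le N^{-5}.
\]
The nodes of the infinite grid that lie outside $\Ret$ are at distance at least $1$ from $y$, and contribute at most $CLe^{-1/(4h^2)}$.
Hence
\begin{equation}\label{eq:quadrature}
\|\Sigma f-k_h*f\|_{C^1[-1,1]}\le CLN^{-3}.
\end{equation}

Fix $x$ and $g\in\mathcal{G}_h$.
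Put $\varphi(z)=\int_0^zg$ and $\chi(z)=(r(x)-\beta z)g(z)$.
By \eqref{eq:test}, estimate \eqref{eq:quadrature} applies to $\varphi$ and $\chi$ with $L\le CN$.
It also applies to the constant $1$ with $L=1$.
Taking quotients, we obtain
\[
\|Pf-k_h*f\|_{C^1[-1,1]}\le CN^{-2}\qquad\text{for }f\in\{\varphi,\chi\}.
\]
Let $Z$ be an independent standard normal variable.
By \eqref{eq:residual} and \eqref{eq:trunc},
\begin{align*}
-\langle\varrho_\nu(x),g\rangle
&=\E_x\big[(\beta G_T-r(x)+h\,r(X_T))(P\varphi)'(G_T)+P\chi(G_T)\big]\\
&=\E_x\big[(\beta G_T-r(x)+h\,r(X_T))\,g(G_T+hZ)+\chi(G_T+hZ)\big]+O(N^{-2})\\
&=h\,\E_x\big[(r(X_T)-\beta Z)\,g(G_T+hZ)\big]+O(N^{-2}).
\end{align*}
Since $|g|\le h^{-1/q}$ on $\R$, this is at most $2\beta h^{1/p}+CN^{-2}$ in absolute value.
The bound on the loss follows from \eqref{eq:dual}, and \eqref{eq:catrate} follows from \eqref{eq:certificate}.

For the converse, take $\X=\R$, $\mu=\sigma=0$ and $r(x)=\beta\cos x$, so that the return equals $\cos x$.
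Choose $x$ with $\cos x$ midway between two adjacent atoms.
Between these atoms $F_\nu(x,\cdot)$ equals some constant $b\in[0,1]$.
Therefore $\bar\ell_p(\nu,\eta^\pi)^p\ge\frac\delta2(b^p+(1-b)^p)\ge2^{-p}\delta$.
\end{proof}

These results justify residual minimization as a method for solving the DHJB equation, and they bear on the choice of representation.
In the worst case, certifying $1$-Wasserstein error $\varepsilon$ through \eqref{eq:certificate} takes $\varepsilon^{-2+o(1)}$ quantiles, but only $\varepsilon^{-1+o(1)}$ categorical weights.
If quantiles are the desired output, they can be read off the categorical minimizer at an additional $1$-Wasserstein cost of at most $2/N$.
Theorem~\ref{thm:lower} limits what the loss can certify, and it leaves open whether quantile minimizers are more accurate than their certificate shows.
Our rates concern minimization over all $C^2$ statistics functions with a known model.
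Any suboptimality due to a restricted function class or to the optimizer enters through $\alpha$.

\begin{thebibliography}{99}
\bibitem{awm} J.~Alhosh, H.~Wiltzer, and D.~Meger. Tractable representations for convergent approximation of distributional HJB equations. arXiv:2503.05563, 2025.
\bibitem{c51} M.~G. Bellemare, W.~Dabney, and R.~Munos. A distributional perspective on reinforcement learning. In \emph{ICML}, 2017.
\bibitem{bdr} M.~G. Bellemare, W.~Dabney, and M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.
\bibitem{cheng} Z.~Cheng and Z.~Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.
\bibitem{dabney} W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos. Distributional reinforcement learning with quantile regression. In \emph{AAAI}, 2018.
\bibitem{fleming} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2nd edition, 2006.
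\bibitem{glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13(2):203--210, 1963.
\bibitem{hormander} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Mathematica}, 119:147--171, 1967.
\bibitem{imani} E.~Imani and M.~White. Improving regression performance with distributional losses. In \emph{ICML}, 2018.
\bibitem{kardaras} C.~Kardaras and S.~Robertson. Continuous-time perpetuities and time reversal of diffusions. arXiv:1411.7551, 2014.
\bibitem{krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{mazya} V.~Maz'ya and G.~Schmidt. \emph{Approximate Approximations}. American Mathematical Society, 2007.
\bibitem{rowland18} M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh. An analysis of categorical distributional reinforcement learning. In \emph{AISTATS}, 2018.
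\bibitem{rowland24} M.~Rowland, R.~Munos, M.~G. Azar, Y.~Tang, G.~Ostrovski, A.~Harutyunyan, K.~Tuyls, M.~G. Bellemare, and W.~Dabney. An analysis of quantile temporal-difference learning. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem{trefethen} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56(3):385--458, 2014.
\bibitem{wmb} H.~Wiltzer, D.~Meger, and M.~G. Bellemare. Distributional Hamilton-Jacobi-Bellman equations for continuous-time reinforcement learning. In \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
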